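# Attaining the James–Stein risk limit with local estimators

Claude

*Autonomous unpublished manuscript*

Abbreviated title: LOCAL ESTIMATORS

Key words and phrases: Multivariate normal, minimax estimation, Lovász number, expander, random graph.

AMS subject classification: Primary 62C20, secondary 62C12, 05C80.

## ABSTRACT

The relative risk of the James–Stein estimator of a $p$-variate normal mean tends to $c/(c+1)$ when $|\theta|^2/p\to c$. We ask when this value can be matched, for all $c$ at once, if each coordinate must be estimated from its own observation and those of its neighbours in a graph. The least excess over $c/(c+1)$ is bounded below through the Lovász number, and above through expansion. On triangle-free nonbipartite Ramanujan graphs of degree $d$ it is of order $d^{-1/2}$, up to logarithms. When the triangles of the graphs form increasingly good expanders, the limit is matched by exactly minimax estimators that use no larger cliques. In the random graph with edge probability $q$, the limit can be matched if and only if $pq\to\infty$, and by minimax estimators if and only if $p^2q^3\to\infty$.

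## 1. INTRODUCTION

Casella and Hwang (1982) measured how the advantage of the estimator of James and Stein (1961) grows with the dimension. They showed that its risk, divided by that of the usual estimator, tends to $c/(c+1)$ when $|\theta|^2/p\to c$. This limit cannot be lowered uniformly over the ball $|\theta|^2\le cp$ (Pinsker 1980; Beran 1996). It is reached without knowledge of $c$, and without giving up minimaxity.

In that result $p$ is both the number of means and the number of observations available for estimating each of them. We separate the two roles, and ask how much of the data each estimate must see. Counting observations does not give the answer. The limit can be out of reach when every estimate sees half of the data. It can also be reached, with exact minimaxity, when almost no coordinate belongs to a group of four that share their data.

Let $X\sim N_p(\theta,I)$, $R(\theta,\delta)=E|\delta(X)-\theta|^2$ and $c(\theta)=|\theta|^2/p$. An estimator is minimax if its risk never exceeds $p$. Given a graph $G$ on $\{1,\dots,p\}$, call $\delta$ *local* if each $\delta_i$ depends only on $X_i$ and on the $X_j$ with $j$ adjacent to $i$. Define

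$$\rho(G)=\inf_{\delta\ \rm local}\ \sup_\theta\left\{\frac{R(\theta,\delta)}p-\frac{c(\theta)}{1+c(\theta)}\right\},$$

and let $\rho^*(G)$ be the same infimum over local minimax estimators. Thus $\rho\le\rho^*\le1$. For a sequence of graphs, $\rho\to0$ means that some local estimators have $\limsup R/p\le c/(c+1)$ whenever $c(\theta)\to c\in[0,\infty]$. For the complete graph, the upper bound of Casella and Hwang gives

$$\rho^*\le 4/p.\tag{1.1}$$

Section 2 bounds $\rho$ from both sides, and Section 3 does the same for $\rho^*$. The main construction is Theorem 3, in which the small gains available in three dimensions pay for all the harm that full shrinkage can do. Section 4 deduces the two thresholds for random graphs. Table 1 collects examples. We obtain necessary and sufficient conditions for perfect graphs and for random graphs, but not for arbitrary graphs.

Shrinkage based on neighbouring observations is used in disease mapping (Marshall 1991) and wavelet estimation (Cai and Silverman 2001). Barnhard (2026) compares spatial shrinkage rules through unbiased estimates of their total risk. The empirical Bayes estimator of Jiang and Zhang (2009) competes with a stronger benchmark than ours, but uses all the data for each coordinate. Work on limited communication, such as Braverman et al. (2016), restricts the number of bits exchanged about a common mean. We know of no earlier work that determines on which networks the James–Stein limit survives.

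Throughout, $C$ is a positive absolute constant that may change from line to line, and inequalities involving derivatives hold almost everywhere. Suppose that $g$ is bounded and that each $g_i$ is Lipschitz in $x_i$, uniformly in the other coordinates. The identity of Stein (1981) is

$$R(\theta,X+g)=p-E\,Dg(X),\qquad Dg=-\sum_i\left(2\partial_ig_i+g_i^2\right).\tag{1.2}$$

All the functions $g$ constructed below satisfy these conditions. Note that $Dg$ is concave in $g$.

We first need a version of linear shrinkage that leaves large observations alone. It is in the spirit of the limited translation rules of Efron and Morris (1971).

**LEMMA 1:** *Let $0<\lambda\le\frac12$. There are a number $\ell$, with $4\le\ell\le C\log(1/\lambda)$, and an odd Lipschitz function $h$, vanishing for $u^2\ge\ell$, such that*

$$2h'(u)-h(u)^2\ge2-\lambda-\min(u^2,\ell).$$

Proof: Put $v(u)=\lambda(e^{u^2/8}-1)$. The ratio $v(u)/u$ increases from $0$ to $\infty$, so it equals $1$ at a unique $u_0>0$. We have $u_0>2$ and $u_0^2/8\le u_0+\log(1/\lambda)$. Take $\ell=u_0^2$, and $h(u)=\max\{u-v(u),0\}$ for $u\ge0$. On $(0,u_0)$,

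$$2v'-uv=\tfrac12\lambda u(2-e^{u^2/8})\le\tfrac12\lambda u(1-u^2/8)\le\lambda.$$

Since $v\le u$ there, $2h'-h^2=2-u^2-2v'+v(2u-v)\ge2-u^2-\lambda$. Beyond $u_0$ the left side of the claimed inequality is zero and the right side is negative. Q.E.D.

## 2. BOUNDS ON THE RISK RATIO

Let $m(G)$ be the largest value of $|p^{-1}\sum_iu_i|^2$ over unit vectors $u_i$ such that $u_i\perp u_j$ whenever $i$ and $j$ are adjacent. Let $\bar G$ be the complement of $G$, and let $\alpha$, $\chi$ and $\vartheta$ be the independence, chromatic and Lovász numbers.

Lovász (1979) showed that $\alpha(G)\le\vartheta(G)\le\chi(\bar G)$ and that

$$\vartheta(G)=\max\sum_i\langle e,u_i\rangle^2,\qquad 1/\vartheta(\bar G)=\max\min_i\langle e,u_i\rangle^2,$$

where the maxima are over such systems $(u_i)$ and unit vectors $e$. Changing signs so that $\langle e,u_i\rangle\ge0$ gives

$$m(G)\ge\max\left\{\left(\frac{\vartheta(G)}p\right)^2,\ \frac1{\vartheta(\bar G)}\right\}\ge\max\left\{\left(\frac{\alpha(G)}p\right)^2,\ \frac1{\chi(G)}\right\}.\tag{2.1}$$

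**THEOREM 1:** *For every graph $G$,*

$$\frac{m(G)}{36}\le\rho(G)\le\rho^*(G)\le\frac{4\chi(\bar G)}p.$$

Proof: Partition the vertices into sets of sizes $p_l$, inducing graphs $G_l$. Estimating each block separately and using the concavity of $c/(1+c)$ gives

$$p\,\rho(G)\le\sum_lp_l\,\rho(G_l),\qquad p\,\rho^*(G)\le\sum_lp_l\,\rho^*(G_l).\tag{2.2}$$

A partition into $\chi(\bar G)$ cliques, together with (1.1), yields the upper bound.

For the lower bound we construct a prior under which $c(\theta)$ varies but neighbours carry no information. Let $(u_i)$ attain $m=m(G)$, and let $(U_i)$ be centred normal with covariances $\langle u_i,u_j\rangle$. Let $F$ be the increasing function that carries the standard normal law to the half-normal law. Put $\theta_i=\pm F(U_i)$, with independent fair signs.

Each $\theta_i$ is standard normal and is independent of the vector of its neighbours' means. Hence every local $\delta_i$ has Bayes risk at least $\frac12$. Since $c=c(\theta)$ has mean $1$,

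$$\rho(G)\ge E\left\{\frac12-\frac c{1+c}\right\}=\frac14E\frac{(c-1)^2}{1+c}.$$

The variable $W=m^{-1/2}p^{-1}\sum_iU_i$ is standard normal. Conditioning on each $U_i$ in turn gives $E(c-1)W=a\sqrt m$, where $a=E\{U_1F(U_1)^2\}$. Also $E\theta_i^2W^2\le3$, so $E(1+c)W^2\le4$. The Cauchy–Schwarz inequality now gives $\rho(G)\ge a^2m/16$.

Finally, $F(t)^2-F(-t)^2$ is increasing in $t$. By the covariance inequality for increasing functions,

$$a\ge E|U_1|\ E\{\operatorname{sign}(U_1)F(U_1)^2\}=\sqrt{2/\pi}\cdot4z\varphi(z)>\tfrac23,$$

where $\varphi$ is the normal density and $z=0.6744\ldots$ is its upper quartile. Q.E.D.

Thus the limit requires $\vartheta(G)=o(p)$. On a complete bipartite graph $\rho\ge1/72$, however large the two sides are. For perfect graphs $\chi(\bar G)=\alpha(G)$ (Lovász 1972), so for them the conditions $\rho\to0$, $\rho^*\to0$ and $\alpha(G)=o(p)$ are equivalent.

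We next show that cliques are not needed. Let $k\in\{2,3\}$ and $0<\lambda\le\frac12$. Give weights $\tau_S\ge0$ to the $k$-element sets of vertices, with $\sum_{S\ni i}\tau_S=1$ for each $i$. Put

$$A_{ii}=0,\qquad A_{ij}=\frac1{k-1}\sum_{S\ni i,j}\tau_S\quad(i\ne j).$$

The matrix $A$ is symmetric and stochastic. Call $i$ *regular* if every set of positive weight that contains $i$ is a clique of $G$. We call the weights a *$(k,\lambda)$-design on $G$* if at most $\lambda p$ vertices are not regular and

$$\|A-J/p\|_{\rm op}\le\lambda,$$

where $J$ is the matrix of ones. For example, a $d$-regular graph whose nontrivial eigenvalues lie in $[-\lambda d,\lambda d]$ has a $(2,\lambda)$-design.

For $r>0$, define

$$H_r(x)=\Big\{i\text{ regular}:\ |x_i|\le r,\ \sum_{j:|x_j|>r}A_{ij}\le\tfrac14\Big\}.$$

Let $\beta(s)=2-s$ on $[0,1]$ and $\beta(s)=1/s$ for $s\ge1$. This function is convex, decreasing and continuously differentiable. It satisfies $s\beta(s)\le1$ and $(1+s)^{-1}\le\beta(s)\le2$.

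**LEMMA 2:** *Suppose that $G$ has a $(k,\lambda)$-design. Let $\ell$ be as in Lemma 1, let $1\le T\le1/(\ell\lambda)$, and put $L=2\ell T$. There is a local $g$ such that*

$$Dg(x)/p\ge\beta(|x|^2/p)-1/T-C\ell^2\lambda,\tag{2.3}$$

$$Dg(x)/p\ge-C\ell^2\min\{\lambda,\ |H_{\sqrt L}(x)|/p\}.\tag{2.4}$$

Proof: Fix a smooth $\gamma_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

$$\gamma(s)=\gamma_0(s/T),\qquad w_j=\min(x_j^2,L),\qquad s_i=\sum_jA_{ij}w_j.$$

For regular $i$ define

$$g_i(x)=-\gamma(s_i)\sqrt{\beta(s_i)}\ h\big(\sqrt{\beta(s_i)}\,x_i\big),$$

and otherwise let $g_i=0$. This is local, and $s_i$ does not involve $x_i$. Let $D_i$ be the $i$th term of $Dg$. By Lemma 1 and $\gamma^2\le\gamma$, every regular $i$ has

$$D_i\ge\gamma(s_i)\beta(s_i)\big[2-\lambda-\min\{\beta(s_i)x_i^2,\ell\}\big].\tag{2.5}$$

Fix $x$, and let $\sigma=p^{-1}\sum_jw_j$ and $b=\beta(\sigma)$. Define

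$$f_i(s)=\begin{cases}\gamma(s)\beta(s)\{2-\lambda-\beta(s)x_i^2\},&bx_i^2\le\ell,\\ \gamma(s)\beta(s)\{2-\lambda-\ell\},&bx_i^2>\ell.\end{cases}$$

Then $D_i\ge f_i(s_i)$ for regular $i$, and $D_i\ge f_i(s_i)-4$ for the others. In the first case of the definition, $x_i^2\le\ell(1+\sigma)$. Hence in both cases

$$|f_i^{(n)}(s)|\le C\ell\{(1+s)^{-1-n}+(1+\sigma)(1+s)^{-2-n}\},\qquad n=0,1,2.$$

It follows that, for all $s\ge0$,

$$f_i(s)\ge f_i(\sigma)-C\ell b^2|s-\sigma|-C\ell\,\frac{(s-\sigma)^2}{1+\sigma}.$$

Indeed, Taylor's theorem gives this when $1+s\ge(1+\sigma)/2$. Otherwise $|s-\sigma|>(1+\sigma)/2$, while $|f_i(s)|$ and $|f_i(\sigma)|$ are at most $C\ell(1+\sigma)$.

Write $\|\cdot\|$ for the root mean square of the coordinates of a vector. The design condition gives $\|(s_i-\sigma)_i\|\le\lambda\|w\|$. Also $\|w\|^2\le L\sigma$ and $\lambda L\le2$. Averaging over $i$, we obtain

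$$Dg/p\ge p^{-1}\sum_if_i(\sigma)-C\ell b^2\lambda\|w\|-C\ell\lambda.\tag{2.6}$$

If $\sigma\ge2T$, every $f_i(\sigma)$ is zero. If $\sigma<2T$, then $\ell/b\le L$, so $y_i=\min(x_i^2,\ell/b)$ is at most $w_i$. With $\zeta=p^{-1}\sum_i(w_i-y_i)$, we then have

$$p^{-1}\sum_if_i(\sigma)=\gamma(\sigma)b(2-\lambda-b\sigma+b\zeta)\ge\gamma(\sigma)(b+b^2\zeta)-2\lambda.$$

It remains to bound the middle term of (2.6). If $\sigma\ge T$, then $\|w\|\le2\ell\sigma$, and that term is at most $C\ell^2\lambda$ in size. If $\sigma<T$, then $\gamma(\sigma)=1$ and $\|w\|\le\ell/b+\sqrt{L\zeta}$. Its size is then at most

$$C\ell^2\lambda+C\ell b^2\lambda\sqrt{L\zeta}\le C\ell^2\lambda+b^2\zeta+C\ell^2\lambda^2L\le b^2\zeta+C\ell^2\lambda.$$

In every case,

$$Dg/p\ge\gamma(\sigma)\beta(\sigma)-C\ell^2\lambda.\tag{2.7}$$

Since $\gamma\beta\ge\beta-1/T$ and $\sigma\le|x|^2/p$, this proves (2.3).

The term $D_i$ vanishes unless $i$ is regular, $s_i<2T$ and $x_i^2\le\ell/\beta(s_i)\le L$. Such an $i$ belongs to $H_{\sqrt L}(x)$, because

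$$\sum_{j:x_j^2>L}A_{ij}\le s_i/L<1/\ell\le\tfrac14.$$

By (2.5), $D_i\ge-2\ell$. Hence $Dg\ge-2\ell|H_{\sqrt L}(x)|$, which with (2.7) proves (2.4). Q.E.D.

**THEOREM 2:** *If $G$ has a $(2,\lambda)$-design, then $\rho(G)\le C\lambda\log^2(1/\lambda)$.*

Proof: Since $\rho\le1$, we may assume that $\lambda$ is small. Take $T=1/(\ell\lambda)$ in Lemma 2. As in the argument of Casella and Hwang, Jensen's inequality gives

$$E\,\beta(|X|^2/p)\ge\beta\{1+c(\theta)\}=\frac1{1+c(\theta)}.\tag{2.8}$$

Now combine (1.2) and (2.3). Q.E.D.

This bound is sharp apart from the logarithms. Suppose that $G$ is triangle-free with degrees at most $d$. For orthonormal $e_0,\dots,e_p$, consider the vectors

$$\sqrt2\,d^{-1/4}e_0+e_i-d^{-1/2}\sum_{j\text{ adjacent to }i}e_j.$$

Similar vectors are used for maximum cuts by Carlson et al. (2021). They are orthogonal at adjacent vertices, and their squared cosines with $e_0$ are at least $1/(1+\sqrt d)$. Hence $m(G)\ge1/(1+\sqrt d)$.

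A nonbipartite Ramanujan graph has all its nontrivial eigenvalues in $[-2\sqrt{d-1},2\sqrt{d-1}]$. If it is triangle-free, as are the large examples of Lubotzky, Phillips and Sarnak (1988), then

$$\frac1{36(1+\sqrt d)}\le\rho(G)\le\frac{C\log^2d}{\sqrt d}.$$

Comparison with (1.1) shows that $d$ such neighbours are worth about $\sqrt d$ fully pooled observations.

## 3. MINIMAX LOCAL ESTIMATORS

The estimator of Theorem 2 need not be minimax. Inequality (2.4) locates the harm that it can do, and we now construct a gain large enough to cover it.

Averaging three-dimensional Stein estimators over the triangles guarantees only a gain proportional to $|H_r|$. That is not enough, because the correction must receive vanishing weight. We therefore add a second step, in which each vertex converts a small gain, spread over a long range of its own observation, into a much larger gain near zero.

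**LEMMA 3:** *Suppose that $G$ has a $(3,\lambda)$-design, and let $r>0$. There is a local $\tilde g$ such that, with $\eta=|H_r(x)|/p$,*

$$\frac{D\tilde g(x)}p\ge\frac{\eta}{Cr^2\log(1/\lambda)\sqrt{\lambda^2+\eta}}.$$

Proof: Replacing $\tilde g(x)$ by $\tilde g(x/r)/r$ replaces $D\tilde g(x)$ by $r^{-2}D\tilde g(x/r)$. We may therefore take $r=1$.

Let $N=\lceil1+1/\lambda\rceil$, and for $z\in\mathbb R^3$ put

$$\Phi(z)=\sum_{a=1}^3\ \sum_{n=-N}^N(1+|z-ne_a|^2)^{-1/2}.$$

The use of sums of translated superharmonic functions follows George (1986). The function $\Phi$ is symmetric in its arguments and is at most $C\log N$. Each summand has Laplacian $-3(1+|z-ne_a|^2)^{-5/2}$. Thus $-\Delta\Phi$ is positive, and it is at least $3/32$ on each of the three tubes

$$Q_a=\{z:\ |z_a|\le N,\ |z_{a'}|\le1\text{ for }a'\ne a\}.$$

Consequently, with $\kappa=1/\{C\log(1/\lambda)\}\le1$,

$$-2\Delta\log\Phi-|\nabla\log\Phi|^2\ge-\frac{2\Delta\Phi}\Phi\ge\kappa\sum_a1_{Q_a}.$$

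In the rest of the proof, $S$ ranges over the triangles of $G$. Define the local function

$$g^{(1)}_j(x)=\sum_{S\ni j}\tau_S\,\partial_j\log\Phi(x_S).$$

Call a vertex $i$ *small* if $|x_i|\le1$. Let $n_j\in[0,1]$ be the total weight of the triangles at $j$ whose other two vertices are small. This depends only on the observations at the neighbours of $j$. Since $\sum_{S\ni j}\tau_S\le1$, Jensen's inequality gives

$$Dg^{(1)}\ge\kappa\sum_jn_j1\{|x_j|\le N\}.\tag{3.1}$$

For the second step, put $t_j=\sqrt{n_j+\lambda^2}$ and $\mu_j=\kappa n_j/(3t_j)$. Let $\psi_j$ be the odd function equal to $u$ on $[0,1]$ and to $\max\{1-t_j(u-1),0\}$ for $u\ge1$. It vanishes for $|u|\ge N$. Set $g^{(2)}_j=-\mu_j\psi_j(x_j)$, which is also local.

The $j$th term of $Dg^{(2)}$ is $2\mu_j\psi_j'-\mu_j^2\psi_j^2$. Since $\mu_j\le\kappa\sqrt{n_j}/3$, this term is at least $\mu_j$ when $j$ is small. When $1<|x_j|\le N$, it is at least $-2\mu_jt_j-\mu_j^2\ge-\kappa n_j$. These losses are covered by (3.1). By concavity, $\tilde g=\frac12(g^{(1)}+g^{(2)})$ satisfies

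$$D\tilde g\ge\frac\kappa6\sum_{j\text{ small}}\frac{n_j}{\sqrt{n_j+\lambda^2}}.\tag{3.2}$$

This proves the lemma if $H=H_1(x)$ is empty. Otherwise put

$$\nu_j=\frac12\sum_{\substack{S\ni j\\ \text{all vertices of }S\text{ small}}}\tau_S\,|(S\setminus\{j\})\cap H|.$$

Then $\nu_j=0$ unless $j$ is small, and $\nu_j\le\min\{n_j,(A1_H)_j\}$.

If $i\in H$, all the triples of positive weight at $i$ are triangles. Those that contain a vertex which is not small have total weight at most $2\sum_{j:|x_j|>1}A_{ij}\le\frac12$. This and the spectral condition give

$$\sum_j\nu_j\ge\frac{|H|}2,\qquad\sum_j\nu_j^2\le|A1_H|^2\le|H|(\eta+\lambda^2).$$

The function $n/\sqrt{n+\lambda^2}$ is increasing. By Jensen's inequality, with weights proportional to $\nu_j$, the sum in (3.2) is therefore at least

$$\sum_j\frac{\nu_j}{\sqrt{\nu_j+\lambda^2}}\ge\Big(\sum_j\nu_j\Big)\left(\frac{\sum_j\nu_j^2}{\sum_j\nu_j}+\lambda^2\right)^{-1/2}\ge\frac{|H|}{2\sqrt{3(\lambda^2+\eta)}}.$$

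Q.E.D.

**THEOREM 3:** *If $G$ has a $(3,\lambda)$-design, there is a local estimator $\delta$ such that, for every $\theta$,*

$$\frac{R(\theta,\delta)}p\le\min\left\{1,\ \frac{c(\theta)}{1+c(\theta)}+C\lambda^{1/4}\log^2(1/\lambda)\right\}.$$

Proof: We may assume that $\lambda$ is small, since otherwise $\delta=X$ will do. Write $\Lambda=\log(1/\lambda)$. Take $g$ from Lemma 2 with $T=\lambda^{-1/4}\Lambda^{-2}$, and $\tilde g$ from Lemma 3 with $r^2=L=2\ell T$.

Considering $\eta\le\lambda$ and $\eta>\lambda$ separately shows that

$$\min(\lambda,\eta)\le\sqrt{2\lambda}\ \frac\eta{\sqrt{\lambda^2+\eta}}\qquad(\eta\ge0).$$

Hence (2.4) and Lemma 3 give

$$Dg\ge-\omega\,D\tilde g,\qquad\text{where }\omega=C\Lambda^4T\sqrt\lambda=C\lambda^{1/4}\Lambda^2.$$

For small $\lambda$ we have $\omega<1$. Let $\delta=X+(1-\omega)g+\omega\tilde g$. By concavity,

$$D\{(1-\omega)g+\omega\tilde g\}\ge(1-\omega)Dg+\omega D\tilde g\ge\omega^2D\tilde g\ge0,$$

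so $\delta$ is minimax. The middle expression is also at least $(1-\omega)Dg$. By (1.2), (2.3) and (2.8),

$$1-\frac{R(\theta,\delta)}p\ge\frac1{1+c(\theta)}-\omega-\frac1T-C\Lambda^2\lambda,$$

which is the other bound. Q.E.D.

We do not claim that the exponent $\frac14$ is best possible. The next result shows, however, that many triangles are needed. Let $k_v$ be one plus the number of other vertices that share a triangle with $v$.

**THEOREM 4:** *For every graph $G$, every local minimax estimator satisfies $E_\theta(\delta_v-\theta_v)^2\le k_v$ for all $v$ and $\theta$. Consequently,*

$$\rho^*(G)\ge\frac1p\sum_ve^{-4k_v}.$$

Proof: We first show that a local minimax $\delta$ can be restricted to any vertex set $W$. That is, there is an estimator of $\theta_W$ with risk at most $|W|$ that is local for the induced graph. It agrees with $\delta_i$ at each $i\in W$ all of whose neighbours are in $W$.

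Give the means outside $W$ independent $N(0,n)$ priors. Each of these coordinates has Bayes risk at least $n/(n+1)$. Average $(\delta_i)_{i\in W}$ over the marginal law of the observations outside $W$. By Jensen's inequality, the resulting local estimator has risk at most $|W|+p/(n+1)$ at every $\theta_W$.

These estimators are bounded in $L^2(P_0)$, where $P_0=N(0,I)$, so a subsequence converges weakly. The limit is local, because local estimators form a closed subspace. The risk at any $\theta_W$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2(P_0)$. It is therefore weakly lower semicontinuous, and the limit is the required restriction.

Now let $W$ consist of $v$ and its neighbours, and let $\delta'$ be the restriction, so that $\delta'_v=\delta_v$. If a neighbour $j$ shares no triangle with $v$, its only neighbour in $W$ is $v$. Restricting again, to $\{j,v\}$, gives a minimax estimator in two dimensions with component $\delta_j'$. The usual estimator is admissible in two dimensions (Stein 1956) and the loss is strictly convex, so $\delta'_j=X_j$ almost everywhere.

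There are $|W|-k_v$ such neighbours, and each contributes risk $1$. The other components of $\delta'$ thus have total risk at most $k_v$, which proves the first claim.

For the second claim we change measure, as in Brown and Low (1996). At $\theta=(1+\sqrt{k_v})e_v$, the first claim gives $E_\theta\delta_v\ge1$. By the Cauchy–Schwarz inequality,

$$1\le e^{|\theta|^2}E_0\delta_v^2\le e^{4k_v}E_0\delta_v^2.$$

Summing over $v$ bounds $R(0,\delta)$ from below. Q.E.D.

## 4. RANDOM NETWORKS

Let $G(p,q)$ be the graph in which pairs are joined independently with probability $q=q(p)$. The estimator may depend on the graph, and its risk bounds must hold for all $\theta$ on the graph that is drawn.

We use two published results.

- If $P_1,\dots,P_M$ are independent uniform $n\times n$ permutation matrices, with $M\ge2$ fixed, then $\|\sum_l(P_l-J/n)\|_{\rm op}\to2\sqrt{M-1}$ in probability as $n\to\infty$. This is a case of the strong convergence theorem of Bordenave and Collins (2019).
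- Consider a family of possible subgraphs of a random graph. Let $\mu$ be the expected number present. Let $\bar\Delta$ be the expected number of ordered pairs present that share an edge, equal pairs included. Then the probability that none is present is at most $\exp\{-\mu^2/(2\bar\Delta)\}$ (Janson 1990).

**THEOREM 5:** *Let $G=G(p,q)$ and $p\to\infty$. Then*

*(a) $\rho(G)\to0$ in probability if and only if $pq\to\infty$;*

*(b) $\rho^*(G)\to0$ in probability if and only if $p^2q^3\to\infty$.*

Proof: Suppose that $pq\le d$ along a subsequence, for some constant $d>0$. With probability at least $\frac12$ the average degree is at most $2d$. Turán's theorem then gives $\alpha(G)\ge p/(1+2d)$, and Theorem 1 keeps $\rho$ away from zero.

Suppose instead that $p^2q^3\le d$ along a subsequence. The sum $\sum_v(k_v-1)$ is at most six times the number of triangles, so its mean is at most $pd$. Theorem 4 and Jensen's inequality give $\rho^*\ge e^{-4(1+2d)}$ with probability at least $\frac12$. Both conditions are therefore necessary.

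For sufficiency, take $k=2$ in (a) and $k=3$ in (b). Fix an integer $K\ge36$, put $\lambda=3/\sqrt K$, and choose $K$ disjoint groups of $n=\lfloor p/K\rfloor$ vertices. We show that, with probability tending to one, the graph induced on their union has a $(k,\lambda)$-design.

Let $B=K\binom Kk$ and $q'=q/B$. We may couple $G$ so that it contains $B$ independent copies of $G(p,q')$. Assign $K$ of these copies to each choice of $k$ groups. Call a $k$-element set *transversal* if it has one vertex in each of the chosen groups.

In each copy, choose uniformly a largest family of disjoint transversal cliques. Extend it, uniformly at random, to a partition of the $k$ groups into $n$ transversal sets. The $B$ partitions are independent. Each is uniformly distributed, because its law is unchanged by permutations within the groups.

We claim that each extension adds $o(n)$ sets, in probability. Fix $0<\epsilon<1$, and take $u=\lceil\epsilon n\rceil$ vertices from each of the $k$ groups. The probability that they span no transversal clique is at most

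$$\exp(-u^2q')\quad(k=2),\qquad\exp\left(-\frac{u^3q'^3}{2+6uq'^2}\right)\quad(k=3).$$

The second bound is Janson's inequality with $\mu=u^3q'^3$ and $\bar\Delta\le\mu(1+3uq'^2)$. Under the respective hypotheses, the exponent divided by $n$ tends to $-\infty$. There are at most $2^{kn}$ choices of these vertices, so with probability tending to one every choice spans a transversal clique. A largest family then leaves fewer than $u$ vertices uncovered in each group, which proves the claim.

Give every set in every partition the weight $1/\{K\binom{K-1}{k-1}\}$, adding the weights of repeated sets. The weights at each vertex sum to one. By the claim, only $o(n)$ vertices are not regular.

The diagonal blocks of $A$ are zero. Every other block is $1/(K-1)$ times an average of $M=K\binom{K-2}{k-2}\ge K$ independent uniform permutation matrices. With probability tending to one, all these averages are within $2/\sqrt K$ of $J/n$ in operator norm. Replacing them by $J/n$ then changes $A$ by at most $2/\sqrt K$. The resulting matrix is at distance $1/(K-1)$ from $J/(Kn)$. Hence

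$$\|A-J/(Kn)\|_{\rm op}\le\frac2{\sqrt K}+\frac1{K-1}\le\lambda,$$

and we have a $(k,\lambda)$-design.

Apply Theorem 2 in case (a) and Theorem 3 in case (b). By (2.2), the vertices outside the groups add at most $K/p$. Letting $p\to\infty$ and then $K\to\infty$ completes the proof. Q.E.D.

As an illustration, take $q=p^{-3/5}$. The expected number of cliques of size four is $o(p)$. James–Stein estimators applied to disjoint cliques therefore have a risk ratio of at least $\frac23-o(1)$ at the origin. Nevertheless, Theorem 5 provides local minimax estimators whose ratio tends to zero there, and is asymptotically at most $c/(c+1)$ for every $c$.

Whether the necessary condition $\vartheta(G)=o(p)$ implies $\rho(G)\to0$ for arbitrary graphs is left open.

## REFERENCES

- Barnhard, H. (2026). Model averaging for spatial shrinkage. arXiv:2606.12324.
- Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In *Research Developments in Probability and Statistics*, VSP, 91–110.
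- Bordenave, C., and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.*, 190, 811–875.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proc. 48th ACM Symp. Theory of Computing*, 1011–1020.
- Brown, L. D., and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24, 2524–2535.
- Cai, T. T., and Silverman, B. W. (2001). Incorporating information on neighbouring coefficients into wavelet estimation. *Sankhyā B*, 63, 127–148.
- Carlson, C., Kolla, A., Li, R., Mani, N., Sudakov, B., and Trevisan, L. (2021). Lower bounds for max-cut in $H$-free graphs via semidefinite programming. *SIAM J. Discrete Math.*, 35, 1557–1568.
- Casella, G., and Hwang, J. T. (1982). Limit expressions for the risk of James–Stein estimators. *Canad. J. Statist.*, 10, 305–309.
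- Efron, B., and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.*, 66, 807–815.
- George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.*, 14, 188–205.
- James, W., and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1, 361–379.
- Janson, S. (1990). Poisson approximation for large deviations. *Random Structures Algorithms*, 1, 221–229.
- Jiang, W., and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37, 1647–1684.
- Lovász, L. (1972). Normal hypergraphs and the perfect graph conjecture. *Discrete Math.*, 2, 253–267.
- Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25, 1–7.
- Lubotzky, A., Phillips, R., and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica*, 8, 261–277.
- Marshall, R. J. (1991). Mapping disease and mortality rates using empirical Bayes estimators. *Appl. Statist.*, 40, 283–294.
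- Pinsker, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 16, 120–133.
- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*, 1, 197–206.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1135–1151.

**TABLE 1:** Least excess of the risk ratio over $c/(c+1)$, for local estimators ($\rho$) and local minimax estimators ($\rho^*$). In every row $\rho\le\rho^*$. Limits in the last row are in probability.

| Network | $\rho$ | $\rho^*$ |
|---|---|---|
| Complete graph | $\ge1/(36p)$ | $\le4/p$ |
| Points of a line, joined at distance less than $k\le p$ | $\ge1/(36k)$ | $\le8/k$ |
| Perfect graph | $\ge(\alpha/p)^2/36$ | $\le4\alpha/p$ |
| Bipartite graph | $\ge1/72$ | $\ge e^{-4}$ |
| Triangle-free nonbipartite Ramanujan graph of degree $d$ | order $d^{-1/2}$, up to $\log^2d$ | $\ge e^{-4}$ |
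| $G(p,q)$ | $\to0$ iff $pq\to\infty$ | $\to0$ iff $p^2q^3\to\infty$ |
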